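\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rr}{r_{\star}}
\newcommand{\ds}{\delta_{\mathrm{sharp}}}
\newcommand{\head}{\sigma_{\mathrm{head}}}
\newcommand{\tail}{\sigma_{\mathrm{tail}}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cK}{\mathsf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nnuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\RIPm}{RIP}
\DeclareMathOperator{\RIPv}{rip}
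\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\begin{document}

\title{A Short Proof of the Sharp Restricted Isometry\\
Threshold for Rank-Restricted Matrix LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of R.~Y.~Zhang's sharp recovery theorem for the
rank-restricted matrix LASSO. If the ground truth has rank at most $\rr$
and the rank-$k$ RIP constant is below $\ds(k/\rr)$, then global
minimizers have Frobenius error $\lesssim\sqrt{\rr}\lambda$ whenever
$\lambda\gtrsim\nop{\A^{*}(\xi)}$ and the search rank is at least $\rr$.
Here $\ds(t)$ equals $t/(4-t)$ below $t=4/3$ and $\sqrt{(t-1)/t}$ from
there on. The difficult range is $k<4\rr/3$. We settle it with one
inequality that is affine in the number of coordinates allotted to the
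tail of the error, and we set that number to $k/4$, integer or not. The
matching counterexamples are verified by comparison with a single
competitor. The proof also covers the vector LASSO, lowers the explicit
constants, and narrows the gap between sufficiency and necessity from
$1/\rr$ to $1/\rr^{2}$.
\end{abstract}

\section{Introduction}

Let $X_{\star}\in\R^{d_{1}\times d_{2}}$ have rank at most $\rr$, and
suppose that it is observed as $b=\A(X_{\star})+\xi$, where
$\A:\R^{d_{1}\times d_{2}}\to\R^{m}$ is linear and $\xi$ is noise. Given
a search rank $r$ and a penalty $\lambda>0$, the rank-restricted matrix
LASSO returns
\begin{equation}
X_{\lambda,r}\in\Argmin_{\rank(X)\le r}
\left\{\tfrac12\|\A(X)-b\|_{2}^{2}+\lambda\nnuc{X}\right\}.
\label{eq:matrix-lasso}
\end{equation}
This is the estimator obtained by globally solving ridge-regularized
least squares over a factorization $X=LR^{T}$ of width $r$. For
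$r\ge\min\{d_{1},d_{2}\}$ it is the convex matrix LASSO.

R.~Y.~Zhang~\cite{Zhang2026} recently determined how much restricted
isometry this estimator needs. Our purpose is to prove that theorem by a
much shorter argument.

\begin{defn}[Matrix RIP]
The notation $\A\in\RIPm(\delta,k)$ means that
$\bigl|\|\A(Z)\|_{2}^{2}-\nF{Z}^{2}\bigr|\le\delta\nF{Z}^{2}$ for all
$Z$ of rank at most $k$.
\end{defn}

\begin{thm}[Rank-restricted matrix LASSO]
\label{thm:main}
Let $\rr\ge1$ and $k\ge2$ be integers, let $t=k/\rr$, and put
\[
\ds(t):=\begin{cases}
t/(4-t), & 0<t<4/3,\\
\sqrt{(t-1)/t}, & t\ge4/3.
\end{cases}
\]
\begin{itemize}
\item \emph{(Sufficiency)} Let $\rank(X_{\star})\le\rr$ and
$\A\in\RIPm(\delta,k)$ with $\delta<\ds(t)$. For all $r\ge\rr$ and all
positive $\lambda\gtrsim\nop{\A^{*}(\xi)}$, each solution of
\eqref{eq:matrix-lasso} obeys
\[
\nF{X_{\lambda,r}-X_{\star}}\lesssim\sqrt{\rr}\,\lambda.
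\]
Both implied constants are functions of $\delta$ and $t$ alone.
\item \emph{(Necessity)} Let $\delta\ge\ds(t)+1/\rr^{2}$. There is a
noiseless instance with $\rank(X_{\star})=\rr$ and
$\A\in\RIPm(\delta,k)$ in which, for all $r\gtrsim\rr$ and all
$\lambda>0$, each solution of \eqref{eq:matrix-lasso} obeys
\[
\nF{X_{\lambda,r}-X_{\star}}\ge\nF{X_{\star}}.
\]
The implied constant is a function of $t$ alone.
\end{itemize}
\end{thm}

\begin{rem}[Strength]
Theorem~\ref{thm:main} is \cite[Thm.~2]{Zhang2026}, except that necessity
is stated there for $\delta\ge\ds(t)+1/\rr$. We also recover the explicit
bounds of \cite[Sec.~III]{Zhang2026} under the same hypotheses, with the
factors $4$ and $16$ lowered to $3$ and $6$.
\end{rem}

\begin{rem}[External results]
We quote only two classical facts about singular values. They are
Mirsky's inequality~\cite{Mirsky1960} and von Neumann's trace
inequality~\cite{HornJohnson}: for real matrices $Y,Z$ of the same size,
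\begin{align}
\nnuc{Y-Z} & \ge\textstyle\sum_{i}|\sigma_{i}(Y)-\sigma_{i}(Z)|,
\label{eq:mirsky}\\
|\ip{Y}{Z}| & \le\textstyle\sum_{i}\sigma_{i}(Y)\,\sigma_{i}(Z).
\label{eq:neumann}
\end{align}
\end{rem}

\subsection{Interpolation versus cancellation}

The problem reduces to one about a vector and a sensing matrix $A$. In
that setting, RIP says that the form
\begin{equation}
Q(z,w):=(1+\delta)\ip{z}{w}-\ip{Az}{Aw},
\label{eq:Q}
\end{equation}
with $Q(z):=Q(z,z)$, satisfies
\begin{equation}
0\le Q(z)\le2\delta\|z\|_{2}^{2}\quad\text{whenever }\|z\|_{0}\le k.
\label{eq:Qrip}
\end{equation}
Split the error into its $\rr$ largest entries $x$ and the remainder $y$.
Recovery follows from a good upper bound on $Q(x)+Q(x,y)$. To bring
\eqref{eq:Qrip} to bear, one spends $j$ of the $k$ available coordinates
on $y$, and the other $k-j$ on a random sample of $x$.

For $t<4/3$, the existing proofs combine several such samples so that
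unwanted terms cancel. Two observations make this unnecessary. First,
the variance term created by sampling is a nonnegative combination of
values of $Q$ at $2$-sparse vectors. It has a sign by \eqref{eq:Qrip},
and can be dropped. Second, what remains is a bound on
\[
(k-2j)\,Q(x)+2j\,Q(x,y)
\]
that is \emph{affine in $j$}. It therefore holds for fractional $j$, and
$j=k/4$ makes the two weights equal. This choice lies in the admissible
range exactly when $k\ge2$ and $t\le4/3$.

\subsection{Extension to sparse vectors}

For measurements $b=Ax_{\star}+\xi$ with $A\in\R^{m\times d}$ and
$\|x_{\star}\|_{0}\le\rr$, the corresponding estimator is
\begin{equation}
x_{\lambda,r}\in\Argmin_{\|x\|_{0}\le r}
\left\{\tfrac12\|Ax-b\|_{2}^{2}+\lambda\|x\|_{1}\right\}.
\label{eq:vector-lasso}
\end{equation}

\begin{defn}[Vector RIP]
The notation $A\in\RIPv(\delta,k)$ means that
$\bigl|\|Az\|_{2}^{2}-\|z\|_{2}^{2}\bigr|\le\delta\|z\|_{2}^{2}$ whenever
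$\|z\|_{0}\le k$. Equivalently, \eqref{eq:Qrip} holds.
\end{defn}

Both halves of Theorem~\ref{thm:main} hold for \eqref{eq:vector-lasso},
with sparsity and the $\ell_{2}$ and $\ell_{\infty}$ norms in place of
rank and the Frobenius and spectral norms. This version is also due
to~\cite{Zhang2026}, and we prove the two together.

\subsection{Organization}

Section~\ref{sec:prior} describes the earlier proofs and what we take
from them. Sufficiency is derived in Section~\ref{sec:recovery} from one
estimate, Proposition~\ref{prop:cone}. Necessity is proved in
Section~\ref{sec:necessity}. The proof of Proposition~\ref{prop:cone},
which contains the main new step, occupies Section~\ref{sec:proof}.

\subsection*{Notation}

Singular values $\sigma_{i}(\cdot)$ are listed in decreasing order, and
$\nF{\cdot}$, $\nnuc{\cdot}$, $\nop{\cdot}$ are their $\ell_{2}$,
$\ell_{1}$, $\ell_{\infty}$ norms. A vector $z$ is $k$-sparse if the size
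$\|z\|_{0}$ of its support is at most $k$. We write $\A^{*}$ for the
adjoint, $e_{a}$ for the coordinate vectors, and
$(u)_{+}=\max\{u,0\}$. Throughout, $\rr\ge1$ and $k\ge2$ are integers,
$t=k/\rr$, and $\delta\ge0$.

\section{Prior work \& Obstructions}
\label{sec:prior}

RIP was introduced by Cand\`es and Tao~\cite{CandesTao2005} and carried
to matrices by Recht, Fazel, and Parrilo~\cite{RFP2010}. Cand\`es and
Plan~\cite{CandesPlan2011} obtained the error rate of
Theorem~\ref{thm:main} for the convex matrix LASSO under a more
restrictive RIP condition.

The curve $\ds$ first arose for constrained norm minimization. Cai and
Zhang~\cite{CaiZhang2014} showed that it cannot be raised, and that it
suffices for $t\ge4/3$. They also reached it for $t=1$~\cite{CaiZhang2013}
and for $t<1$ with $k$ even, but obtained a smaller threshold for odd
$k$~\cite[Prop.~4.1]{CaiZhang2014}. Zhang and Li~\cite{ZhangLi2018}
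completed the range $t<4/3$; see also~\cite{Huang2020} for matrices. On
the high-order branch, the Cai--Zhang method was turned into robust null
space estimates by Ranjan and Vidyasagar~\cite{RanjanVidyasagar}, and
applied to the penalized estimator by Wang, Zhang, and
Wang~\cite{WZW2021}, whose bound involves $\|\xi\|_{2}$. The only earlier
proof of the full LASSO theorem that we know is that of~\cite{Zhang2026}.

\subsection{Why the Low-Order Proof Is Long}

Averaging $\|Az\|_{2}^{2}$ over random restrictions $z$ of $x$ produces
both $\|Ax\|_{2}^{2}$ and the diagonal sum
$\sum_{a}x_{a}^{2}\|Ae_{a}\|_{2}^{2}$. The Zhang--Li argument, as
presented in \cite[Sec.~V-B]{Zhang2026}, cancels the latter exactly. It
divides $k$ as $\lceil k/2\rceil+\lfloor k/2\rfloor$ and adds a weighted
copy with the two sizes exchanged. The result gives unequal weights to
$\|Ax\|_{2}^{2}$ and $\ip{Ax}{Ay}$, so a correction is required. This is
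built from two disjoint samples of $x$ when $t<1$, and from a third
decomposition of $y$ when $t\ge1$. Each case ends with its own
elimination. In~\cite{Zhang2026} this takes seven lemmas and a claim,
together with the polytope and order-conversion lemmas of Cai and Zhang.

We keep the starting point of Zhang and Li, namely a uniform sample of
$x$ and their weighted difference of two RIP inequalities. The exchanged
copy, both corrections, the case distinction at $t=1$ in the main
inequality, and the order conversion all disappear. The polytope lemma
is replaced by its dual, which is a greedy choice of coordinates. For
$t\ge4/3$ we follow Cai and Zhang, with the parameters used
in~\cite{Zhang2026}.

\subsection{Why the Classical Cone Suffices}

To pass from constraints to penalties, \cite{Zhang2026} tracks an
additive head--tail defect, since the familiar cone
$\|y\|_{1}\le3\|x\|_{1}$ is too wide. At noise level $\lambda_{0}$,
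however, the standard restricted eigenvalue
argument~\cite{BRT2009,vdGB2009} gives the cone constant
$(\lambda+\lambda_{0})/(\lambda-\lambda_{0})$, which tends to $1$ as
$\lambda/\lambda_{0}$ grows. Under the calibration already assumed
in~\cite{Zhang2026}, this cone is narrow enough, so we need no defect.

\section{LASSO recovery guarantees}
\label{sec:recovery}

Fix $\delta<\ds(t)$. We use the constants of~\cite{Zhang2026}, which for
$t<4/3$ are
\[
\rho:=\sqrt{\frac{\delta}{t-(3-t)\delta}},\qquad
\tau:=\frac{\max\{t,\sqrt{t}\}\sqrt{1+\delta}}{t-(3-t)\delta},
\]
and for $t\ge4/3$ are
\[
\rho:=\frac{\delta}{\sqrt{(1-\delta^{2})(t-1)}},\qquad
\tau:=\frac{2\sqrt{1+\delta}}{1-\delta^{2}}.
\]
The assumption on $\delta$ reads $\delta<t-(3-t)\delta$ in the first case
and $\delta^{2}<(1-\delta^{2})(t-1)$ in the second. Hence the
denominators are positive and $\rho<1$. Put $\cK:=\tau/(1-\rho)$.

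\begin{thm}
\label{thm:explicit}
Let $\delta<\ds(t)$ and $r\ge\rr$. Suppose that $\lambda>0$ and
\begin{equation}
\lambda\ge2\,\frac{1+\rho}{1-\rho}\,\lambda_{0}.
\label{eq:calibration}
\end{equation}
\begin{itemize}
\item (Matrix) If $\rank(X_{\star})\le\rr$, $\A\in\RIPm(\delta,k)$, and
$\lambda_{0}=\nop{\A^{*}(\xi)}$, then $E=X_{\lambda,r}-X_{\star}$ obeys
\[
\|\A(E)\|_{2}\le3\cK\sqrt{\rr}\,\lambda,\qquad
\nF{E}\le6\cK^{2}\sqrt{\rr}\,\lambda.
\]
\item (Vector) If $\|x_{\star}\|_{0}\le\rr$, $A\in\RIPv(\delta,k)$, and
$\lambda_{0}=\|A^{T}\xi\|_{\infty}$, then
$\sigma=x_{\lambda,r}-x_{\star}$ obeys
\begin{equation}
\|A\sigma\|_{2}\le3\cK\sqrt{\rr}\,\lambda,\qquad
\|\sigma\|_{2}\le6\cK^{2}\sqrt{\rr}\,\lambda.
\label{eq:bounds}
\end{equation}
\end{itemize}
\end{thm}

This contains the sufficiency half of Theorem~\ref{thm:main}.

\begin{defn}[Head, tail, and cone]
For $\sigma\in\R^{d}$, let $\head$ retain the $\min\{\rr,d\}$ entries of
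largest magnitude, with ties broken arbitrarily. Put
$\tail:=\sigma-\head$ and $\cH:=\|\head\|_{2}$. We say that $\sigma$ lies
in the \emph{$c$-cone} if $\|\tail\|_{1}\le c\|\head\|_{1}$.
\end{defn}

Since $\rr\|\tail\|_{\infty}\le\|\head\|_{1}\le\sqrt{\rr}\,\cH$, a vector
in the $c$-cone satisfies
\begin{equation}
\|\tail\|_{\infty}\le\cH/\sqrt{\rr},\qquad
\|\tail\|_{1}\le c\sqrt{\rr}\,\cH.
\label{eq:tail}
\end{equation}
RIP enters only through the next estimate, which is proved in
Section~\ref{sec:proof}.

\begin{prop}[Sharp cone estimate]
\label{prop:cone}
Let $A\in\RIPv(\delta,k)$ with $\delta<\ds(t)$. If $c\ge1$ and $c\rho<1$,
then every $\sigma$ in the $c$-cone satisfies
\begin{equation}
(1-c^{2}\rho^{2})\,\cH\le\tau\|A\sigma\|_{2}.
\label{eq:cone}
\end{equation}
\end{prop}

\begin{lem}
\label{lem:closure}
Let $A\in\RIPv(\delta,k)$ with $\delta<\ds(t)$, and let $\lambda>0$
satisfy \eqref{eq:calibration}. Then \eqref{eq:bounds} holds for every
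$\sigma$ with
\begin{equation}
\tfrac12\|A\sigma\|_{2}^{2}
+\lambda\bigl(\|\tail\|_{1}-\|\head\|_{1}\bigr)
\le\lambda_{0}\|\sigma\|_{1}.
\label{eq:basic}
\end{equation}
\end{lem}

\begin{IEEEproof}
Put $\eta:=\frac{1-\rho}{2(1+\rho)}\in(0,\frac12]$. As
$\lambda_{0}\le\eta\lambda$, \eqref{eq:basic} gives
\[
\tfrac12\|A\sigma\|_{2}^{2}+(1-\eta)\lambda\|\tail\|_{1}
\le(1+\eta)\lambda\|\head\|_{1}.
\]
Thus $\|A\sigma\|_{2}^{2}\le3\lambda\sqrt{\rr}\,\cH$, and $\sigma$ lies
in the $c$-cone for
\[
c:=\frac{1+\eta}{1-\eta}=\frac{3+\rho}{1+3\rho}\in[1,3].
\]
Because $1-c^{2}\rho=(1-\rho)^{3}/(1+3\rho)^{2}>0$, we have
$c^{2}\rho^{2}\le\rho$, and Proposition~\ref{prop:cone} yields
$\cH\le\cK\|A\sigma\|_{2}$. It follows that
$\|A\sigma\|_{2}\le3\cK\sqrt{\rr}\,\lambda$ and
$\cH\le3\cK^{2}\sqrt{\rr}\,\lambda$. Finally, by \eqref{eq:tail},
\[
\|\sigma\|_{2}^{2}\le\cH^{2}+\|\tail\|_{\infty}\|\tail\|_{1}
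\le(1+c)\cH^{2},
\]
so $\|\sigma\|_{2}\le2\cH$.
\end{IEEEproof}

It remains to check \eqref{eq:basic} for the two estimators. This step is
standard and is the same as in~\cite{Zhang2026}. The passage from vectors
to matrices goes back to Oymak, Mohan, Fazel, and
Hassibi~\cite{OMFH2011}.

\subsection{Verification for vectors}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}, vector case]
The objective at $x_{\lambda,r}$ is at most its value at the feasible
point $x_{\star}$. Hence
\begin{multline*}
\tfrac12\|A\sigma\|_{2}^{2}
+\lambda\bigl(\|x_{\star}+\sigma\|_{1}-\|x_{\star}\|_{1}\bigr)\\
\le\ip{A^{T}\xi}{\sigma}\le\lambda_{0}\|\sigma\|_{1}.
\end{multline*}
With $S=\supp(x_{\star})$, the difference in parentheses is at least
$\|\sigma\|_{1}-2\|\sigma_{S}\|_{1}\ge\|\tail\|_{1}-\|\head\|_{1}$. So
\eqref{eq:basic} holds, and Lemma~\ref{lem:closure} applies.
\end{IEEEproof}

\subsection{Verification for matrices}

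\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}, matrix case]
Take a singular value decomposition $E=U\diag(\sigma)V^{T}$, and define
$Az:=\A(U\diag(z)V^{T})$. The matrix $U\diag(z)V^{T}$ has rank
$\|z\|_{0}$ and Frobenius norm $\|z\|_{2}$, so $A\in\RIPv(\delta,k)$.
Comparing the objective at $X_{\lambda,r}$ and $X_{\star}$, and using
\eqref{eq:neumann}, we get
\begin{multline*}
\tfrac12\|A\sigma\|_{2}^{2}
+\lambda\bigl(\nnuc{X_{\star}+E}-\nnuc{X_{\star}}\bigr)\\
\le\ip{\A^{*}(\xi)}{E}\le\lambda_{0}\|\sigma\|_{1}.
\end{multline*}
By \eqref{eq:mirsky} with $Y=X_{\star}$ and $Z=-E$, and since
$\sigma_{i}(X_{\star})=0$ for $i>\rr$,
\[
\nnuc{X_{\star}+E}\ge\nnuc{X_{\star}}-\|\head\|_{1}+\|\tail\|_{1}.
\]
Again \eqref{eq:basic} holds. Lemma~\ref{lem:closure} gives the claim,
because $A\sigma=\A(E)$ and $\|\sigma\|_{2}=\nF{E}$.
\end{IEEEproof}

\section{Necessity by Counterexamples}
\label{sec:necessity}

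The next theorem contains the necessity half of Theorem~\ref{thm:main}.
Abbreviate $\delta_{*}:=\ds(t)$, and set
\[
\cC(t):=\max\Bigl\{1,\frac{\delta_{*}}{1-\delta_{*}}\Bigr\},\qquad
q:=\lfloor\cC(t)\rr\rfloor\ge\rr.
\]
This is the same function $\cC(t)$ as in \cite[Sec.~IV]{Zhang2026}. The
maximum switches at $t=4/3$, where $\delta_{*}=1/2$.

\begin{thm}
\label{thm:necessity}
Let $\delta\ge\delta_{*}+1/\rr^{2}$. There are $X_{\star}$ of rank $\rr$
and $\A\in\RIPm(\delta,k)$ such that, for $b=\A(X_{\star})$, any
$\lambda>0$, and any $r\ge q$, every solution of \eqref{eq:matrix-lasso}
is orthogonal to $X_{\star}$. In particular,
$\nF{X_{\lambda,r}-X_{\star}}\ge\nF{X_{\star}}$. The analogous statement
holds for \eqref{eq:vector-lasso}.
\end{thm}

We use the two-block instance of~\cite{Zhang2026}, which builds
on~\cite{CaiZhang2014,McRaeZhang2026}. Let $d=\rr+q$. Let $\Pi_{1}$ be the
diagonal projector onto the first $\rr$ coordinates of $\R^{d}$, and let
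$\Pi_{2}=I-\Pi_{1}$. For $0<\alpha\le\rr/q$, put $X_{\star}:=\Pi_{1}$,
$G:=\Pi_{1}-\alpha\Pi_{2}$, and
\begin{equation}
\A(Z):=\sqrt{1+\delta}\,\Bigl(Z-\frac{\ip{G}{Z}}{\nF{G}^{2}}\,G\Bigr),
\label{eq:instance}
\end{equation}
with values read as vectors in $\R^{d^{2}}$. There is no need to compute
the solution path or to certify it by KKT conditions.

\begin{lem}[Optimality]
\label{lem:optimality}
If $\alpha<\rr/q$, $\lambda>0$, and $r\ge q$, then every solution of
\eqref{eq:matrix-lasso} with $b=\A(X_{\star})$ is a multiple of
$\Pi_{2}$.
\end{lem}

\begin{IEEEproof}
Write a solution as $X=u\Pi_{1}+v\Pi_{2}+N$, with $N$ orthogonal to
$\Pi_{1}$ and $\Pi_{2}$ in the trace inner product. The competitor
$X':=(v+\alpha u)\Pi_{2}$ has rank at most $q$, so it is feasible. Since
$X-X'=uG+N$, we have $\A(X-X')=\sqrt{1+\delta}\,N$. This is orthogonal to
$\A(X')-b$, which lies in the span of $\Pi_{1},\Pi_{2}$. Therefore
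\[
\|\A(X)-b\|_{2}^{2}=\|\A(X')-b\|_{2}^{2}+(1+\delta)\nF{N}^{2}.
\]
Pairing $X$ with $\sgn(u)\Pi_{1}+\sgn(v)\Pi_{2}$ in \eqref{eq:neumann}
gives
\[
\nnuc{X}\ge\rr|u|+q|v|\ge\nnuc{X'}+(\rr-q\alpha)|u|.
\]
Thus $X'$ is strictly better than $X$ unless $N=0$ and $u=0$.
\end{IEEEproof}

\begin{lem}[RIP]
\label{lem:instance-rip}
If $\delta\ge\delta_{*}+1/\rr^{2}$, then \eqref{eq:instance} belongs to
$\RIPm(\delta,k)$ for all $\alpha<\rr/q$ close enough to $\rr/q$.
\end{lem}

\begin{IEEEproof}
The upper RIP bound holds because $\A/\sqrt{1+\delta}$ is an orthogonal
projection. By \eqref{eq:neumann} and Cauchy--Schwarz,
$\ip{G}{Z}^{2}\le\nF{Z}^{2}\sum_{i\le k}\sigma_{i}^{2}(G)$ when
$\rank(Z)\le k$. So the lower bound holds provided that
\[
F(\alpha):=\frac{\sum_{i\le k}\sigma_{i}^{2}(G)}{\nF{G}^{2}}
\le g(\delta):=\frac{2\delta}{1+\delta}.
\]
This is automatic for $\delta\ge1$. For $\delta<1$, we have
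$g(\delta)>g(\delta_{*})+1/(2\rr^{2})$, since $g'>1/2$ on $[0,1)$. By
continuity of $F$, it is then enough to show that
$F(\alpha)\le g(\delta_{*})+1/(2\rr^{2})$ at $\alpha=\rr/q$.

If $t<4/3$, then $q=\rr$ and $F(1)=t/2=g(\delta_{*})$. If $t\ge4/3$, put
$\beta:=1/\cC(t)\le1$. Then $\delta_{*}=1/(1+\beta)$, whence
$g(\delta_{*})=2/(2+\beta)$ and $t-1=1/(\beta(2+\beta))$. At
$\alpha=\rr/q\le1$ we have $\nF{G}^{2}=\rr(1+\alpha)$, so
\[
F(\alpha)\le\frac{1+(t-1)\alpha^{2}}{1+\alpha}
=\frac{2}{2+\beta}+\frac{(\alpha-\beta)^{2}}{\beta(2+\beta)(1+\alpha)}.
\]
Here $0\le\alpha-\beta=\beta(\cC(t)\rr-q)/q\le\beta/\rr$. The last term
is therefore at most $\beta/((2+\beta)\rr^{2})\le1/(3\rr^{2})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:necessity}]
The two lemmas prove the matrix statement. For vectors, let $x_{\star}$
be the diagonal of $\Pi_{1}$, and let $Az:=\A(\diag(z))$. Then
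$A\in\RIPv(\delta,k)$, and \eqref{eq:vector-lasso} is
\eqref{eq:matrix-lasso} restricted to diagonal matrices. The competitor
$X'$ is diagonal, so the proof of Lemma~\ref{lem:optimality} applies to
this restriction unchanged.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:cone}}
\label{sec:proof}

Let $A$, $c$, and $\sigma$ be as in the proposition, and let $Q$ be the
form \eqref{eq:Q}. We may assume $\cH>0$. Whenever $\sigma=x+y$ with $x$
and $y$ disjointly supported,
\begin{equation}
Q(x)+Q(x,y)=(1+\delta)\|x\|_{2}^{2}-\ip{Ax}{A\sigma}.
\label{eq:goal}
\end{equation}
On both branches we bound the left side from above with the following
lemma.

\begin{lem}[RIP comparison]
\label{lem:comparison}
Let $j\in\{0,\ldots,k\}$ and $\gamma,\nu\ge0$. Suppose that $z$ and $w$
have disjoint supports, and that
\[
\|z\|_{0}\le k-j,\qquad\|w\|_{\infty}\le\gamma,\qquad
\|w\|_{1}\le j\gamma.
\]
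Then
\begin{equation}
(1-\nu^{2})Q(z)+2(1+\nu)Q(z,w)
\le2\delta\bigl(\|z\|_{2}^{2}+j\gamma^{2}\bigr).
\label{eq:comparison}
\end{equation}
\end{lem}

\begin{IEEEproof}
Put $f_{a}:=Q(z,e_{a})$. Let $J$ consist of the $j$ indices in $\supp(w)$
with the largest $|f_{a}|$, or of all of $\supp(w)$ if it has fewer than
$j$ elements. Set $u:=\gamma\sum_{a\in J}\sgn(f_{a})e_{a}$. The weights
$|w_{a}|$ are at most $\gamma$ and add up to at most $j\gamma$, so
\[
Q(z,w)\le\sum_{a}|f_{a}||w_{a}|\le\gamma\sum_{a\in J}|f_{a}|=Q(z,u).
\]
Hence the left side of \eqref{eq:comparison} is at most
\[
(1-\nu^{2})Q(z)+2(1+\nu)Q(z,u)=Q(z+u)-Q(\nu z-u).
\]
Both arguments on the right are $k$-sparse. By \eqref{eq:Qrip}, the
difference is at most
$2\delta\|z+u\|_{2}^{2}\le2\delta(\|z\|_{2}^{2}+j\gamma^{2})$.
\end{IEEEproof}

\subsection{High-order branch $t\ge4/3$}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cone} for $t\ge4/3$]
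Assume $\delta>0$; the case $\delta=0$ follows by letting
$\delta\downarrow0$. Put $\theta:=c\sqrt{\rr}\,\cH/(k-\rr)$, so that
$\|\tail\|_{1}\le(k-\rr)\theta$ by \eqref{eq:tail}. The number $\ell$ of
tail entries exceeding $\theta$ in magnitude is then at most $k-\rr$. Let
$x$ consist of the head and these $\ell$ entries, and put $y:=\sigma-x$
and $j:=k-\rr-\ell$. We have $\cH\le\|x\|_{2}$ and
\begin{gather*}
\|x\|_{0}\le k-j,\qquad\|y\|_{\infty}\le\theta,\qquad
\|y\|_{1}\le j\theta,\\
j\theta^{2}\le(k-\rr)\theta^{2}\le c^{2}\|x\|_{2}^{2}/(t-1).
\end{gather*}
Apply Lemma~\ref{lem:comparison} with $z=(1+\delta)x$, $w=\delta y$,
$\gamma=\delta\theta$, and $\nu=(1-\delta)/(1+\delta)$. After division by
$2\delta$, it gives
\[
2\bigl[Q(x)+Q(x,y)\bigr]
\le\Bigl[(1+\delta)^{2}+\frac{c^{2}\delta^{2}}{t-1}\Bigr]\|x\|_{2}^{2}.
\]
By \eqref{eq:goal} and the definition of $\rho$, this says
\[
(1-\delta^{2})(1-c^{2}\rho^{2})\|x\|_{2}^{2}\le2\ip{Ax}{A\sigma}.
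\]
As $x$ is $k$-sparse, the right side is at most
$2\sqrt{1+\delta}\,\|x\|_{2}\|A\sigma\|_{2}$. Dividing by
$(1-\delta^{2})\|x\|_{2}$ and using $\cH\le\|x\|_{2}$ proves
\eqref{eq:cone}.
\end{IEEEproof}

\subsection{Low-order branch $0<t<4/3$}

Now $2\le k<4\rr/3$, so $\rr\ge2$. Put $x:=\head$ and $y:=\tail$. Write
$x=h_{1}+\cdots+h_{\rr}$, where the $h_{a}$ are $1$-sparse with disjoint
supports, and some may be zero. Although $Q$ need not be convex, it obeys
Jensen's inequality for samples of a fixed size.

\begin{lem}[Head sampling]
\label{lem:sampling}
Let $\bm{I}$ be a uniformly random subset of $\{1,\ldots,\rr\}$ of size
$i\le\rr$. Put $\bm{z}:=\sum_{a\in\bm{I}}h_{a}$ and $p:=i/\rr$. Then
\[
\E\bm{z}=px,\qquad\E\|\bm{z}\|_{2}^{2}=p\cH^{2},\qquad
\E Q(\bm{z})\ge p^{2}Q(x).
\]
\end{lem}

\begin{IEEEproof}
Each index is selected with probability $p$, which gives the two
equalities. Two distinct indices are both selected with probability
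$p\frac{i-1}{\rr-1}=p^{2}-\frac{p(1-p)}{\rr-1}$. Comparing the
coefficients of $Q(h_{a},h_{a'})$ gives the usual variance formula for
sampling without replacement,
\[
\E Q(\bm{z})=p^{2}Q(x)+\frac{p(1-p)}{\rr-1}\sum_{a<a'}Q(h_{a}-h_{a'}).
\]
Each $h_{a}-h_{a'}$ is $2$-sparse, so the sum is nonnegative by
\eqref{eq:Qrip}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cone} for $0<t<4/3$]
Let $j$ be an integer with
\begin{equation}
(k-\rr)_{+}\le j\le\lfloor k/2\rfloor,
\label{eq:range}
\end{equation}
and put $i:=k-j$, so that $1\le i\le\rr$ and $j\le i$. Draw $\bm{z}$ as
in Lemma~\ref{lem:sampling}. By \eqref{eq:tail},
Lemma~\ref{lem:comparison} applies to each realization of $\bm{z}$ with
\[
w=\frac{j}{\rr}\,y,\qquad\gamma=\frac{c\cH}{\sqrt{\rr}},\qquad
\nu=\frac{j}{i}\le1.
\]
Take expectations in \eqref{eq:comparison}. Since $1-\nu^{2}\ge0$,
Lemma~\ref{lem:sampling} yields
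\[
\frac{i^{2}-j^{2}}{\rr^{2}}Q(x)+\frac{2j(i+j)}{\rr^{2}}Q(x,y)
\le\frac{2\delta}{\rr}(i+c^{2}j)\cH^{2}.
\]
With $i+j=k=t\rr$, this becomes
\begin{multline}
t\bigl[(k-2j)Q(x)+2jQ(x,y)\bigr]\\
\le2\delta\,(k-j+c^{2}j)\,\cH^{2}.
\label{eq:affine}
\end{multline}

Both sides of \eqref{eq:affine} are affine in $j$, and the endpoints in
\eqref{eq:range} are integers. Hence \eqref{eq:affine} holds for every
\emph{real} $j$ in that interval. The interval contains $k/4$: indeed
$k-\rr\le k/4$ because $t\le4/3$, and $k/4\le\lfloor k/2\rfloor$ because
$k\ge2$. Setting $j=k/4$ and dividing by $k/2$ gives
\[
t\bigl[Q(x)+Q(x,y)\bigr]\le(3+c^{2})\,\delta\,\cH^{2}.
\]
By \eqref{eq:goal} and the definition of $\rho$, this says
\begin{equation}
[t-(3-t)\delta]\,(1-c^{2}\rho^{2})\,\cH^{2}\le t\ip{Ax}{A\sigma}.
\label{eq:low}
\end{equation}

Finally, $t\|Ax\|_{2}\le\max\{t,\sqrt{t}\}\sqrt{1+\delta}\,\cH$. For
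$t\ge1$ this is RIP. For $t<1$, Lemma~\ref{lem:sampling} with $i=k$ gives
\[
t^{2}\|Ax\|_{2}^{2}=\|\E A\bm{z}\|_{2}^{2}\le\E\|A\bm{z}\|_{2}^{2}
\le(1+\delta)\,t\,\cH^{2}.
\]
Applying Cauchy--Schwarz in \eqref{eq:low} and dividing by
$[t-(3-t)\delta]\cH$ proves \eqref{eq:cone}.
\end{IEEEproof}

\section{Conclusion}

Both branches of the sharp threshold follow from one comparison of two
$k$-sparse vectors. On the low-order branch, the comparison calls for
$3k/4$ coordinates from the head and $k/4$ from the tail, and
interpolation permits this split whatever the residue of $k$ modulo $4$.
At $t=4/3$ the sample exhausts the head, which accounts for the change of
formula in $\ds$. The classical cone argument then carries the estimate
to every global minimizer of the LASSO, at every search rank $r\ge\rr$.

\end{document}
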